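\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\nn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Multiplying local unitary random matrices\\ -- exact Lyapunov spectrum and form factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a product of an even number $M$ of random unitary matrices, each of which couples only neighbouring sites of a chain. The factors are brickwork layers of independent $2\times2$ gates with density $\lambda|u_{12}|^{2\lambda-2}$ relative to Haar measure; $\lambda=1$ is the Haar case. Put $\xi=\lambda M$. We prove that the Lyapunov exponents of the eigenvalue equation are exactly $\pm1/\xi,\pm3/\xi,\dots,\pm(M-1)/\xi$, and that on the infinite chain almost surely every eigenfunction decays at the rate $1/\xi$. We also compute the spectral form factor per site, in the limit of a long chain, for every time $k$ and every even $M$. For large $M$ it passes from the Altshuler--Shklovskii law to the Poisson value along the curve $e^{-\xi/k}I_0(\xi/k)$.
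\end{abstract}

\section{Introduction}

A product of independent random unitary matrices is the evolution operator of a quantum system driven by noise. When every factor mixes all the states, its eigenvalue density is given by free probability. Janik and Wieczorek \cite{JW} calculated this density in the diffusive limit and found that it depends only on the second moment of the generator; see also \cite{Biane}, and \cite{AL} for estimates on small scales. Among the problems left open in \cite{JW} were the microscopic properties of such products and their application to physical systems.

A physical hamiltonian is usually local. The simplest example is a particle on a chain which, at each time step, is scattered between neighbouring sites by independent Haar distributed $2\times2$ matrices. The particle diffuses, so the product of $M$ steps is a band matrix of effective width $W=\sqrt M$, with strongly dependent entries. Its mean eigenvalue density is flat. The questions are now how far the eigenfunctions extend and how the eigenvalues are correlated.

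The eigenvalue equation of this product is the directed network model \cite{SKR,CD} on a cylinder whose circumference is the evolution time. That model describes the chiral metal on the surface of a layered quantum Hall system. Numerical work \cite{CD} and a non-rigorous reduction to a sigma model \cite{GRS} predict that wide cylinders behave like ideal disordered wires. The localization length should be proportional to $M=W^2$, and the lowest Lyapunov exponents should be in the ratio $1:3:5:\cdots$ of the Dorokhov--Mello--Pereyra--Kumar theory \cite{DMPK}. The level correlations should follow the Altshuler--Shklovskii law \cite{AS} at short times, and then approach Poisson statistics along a crossover expressed through Bessel functions \cite{Mic}.

The aim of this paper is to prove these statements for Haar gates and for a one-parameter family of laws containing them. For these laws no wide-cylinder limit is needed. We find all the Lyapunov exponents and the whole form factor in closed form for each even $M$, and we deduce the exact decay rate of the eigenfunctions. We also show that a wave packet spreads over a distance of order $M$, with no logarithmic loss in either direction.

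Exact Lyapunov spectra are known for several models in which the disorder couples all channels isotropically \cite{DMPK,Newman}. The latest is the Schr\"odinger equation with a random matrix potential \cite{Grabsch}; see also \cite{FLD}. For hermitian band matrices with independent entries, the scale $W^2$ was recently established in \cite{YY,Drogin}, and Poisson statistics are treated in \cite{FZ}. The Altshuler--Shklovskii law for such matrices was proved in \cite{EK}, at times much shorter than the localization time. These works use the fact that each state is directly coupled to many others. Our network is a planar lattice with one amplitude on each edge, and the disorder is not weak. Its single-channel case $M=2$ is a CMV matrix whose coefficients have the law that appears in \cite{KN}. In that case the Lyapunov exponent is elementary, and the fluctuations of traces have been related to a high-temperature log-gas \cite{Spohn,MM}.

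Our tool is an explicit stationary measure for the transfer matrices. It becomes visible once one keeps track of the Gram matrix of the waves together with the waves themselves. The strategy of checking stationarity one lattice square at a time, and then extracting a variance from it, is borrowed from solvable polymer models \cite{Sep}; see \cite{CGS} for periodic ones.

\section{Local unitary diffusion}

Fix $\lambda>0$ and an even number $M=2n$, and put
\[
\xi=\lambda M .
\]
A \emph{gate} is a random matrix $u\in U(2)$ with the law
\begin{equation}\label{gate}
\lambda\,|u_{12}|^{2\lambda-2}\,du ,
\end{equation}
where $du$ is the Haar probability measure. This law does not change when a row or a column is multiplied by a phase. If $T=|u_{12}|^2=|u_{21}|^2$, then $-\log T$ is exponential with rate $\lambda$, and $\E T=\lambda/(1+\lambda)$. The entry $w=u_{22}$ has the density $\frac\lambda\pi(1-|w|^2)^{\lambda-1}$ on the unit disc.

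We consider the product
\begin{equation}\label{prod}
U=U_M\cdots U_2U_1 ,
\end{equation}
where $U_s$ is a direct sum of gates acting on the pairs of sites $\{x,x+1\}$ with $x+s$ odd. All the gates are independent. The operator $U$ acts on $\ell^2(\Z)$. For even $N$, the same construction on a ring of $N$ sites gives an $N\times N$ matrix $U^{(N)}$. The law of the model is invariant under $x\mapsto x+2$ and under the reflection $x\mapsto1-x$.

Extend the factors periodically, $U_{s+M}=U_s$. For $z\ne0$, a \emph{$z$-wave} is a function $\psi(x,s)$ on $\Z^2$ such that
\[
\psi(\cdot,s)=U_s\psi(\cdot,s-1),\qquad \psi(\cdot,s+M)=z^{-1}\psi(\cdot,s).
\]
Its values at $s=0$ solve $U\psi=z^{-1}\psi$, with no condition at infinity. Each gate imposes a relation
\begin{equation}\label{vertex}
\binom{b}{a'}=u\binom{a}{b'} .
\end{equation}
Here $a,b$ are the amplitudes on its left site before and after it acts, and $b',a'$ are those on its right site. We can solve (\ref{vertex}) for $(a',b')$. The map $(a,b)\mapsto(a',b')$ preserves $|b|^2-|a|^2$, and its determinant $u_{21}/u_{12}$ has modulus one.

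Hence the vectors $\Psi_x=(\psi(x,s))_{s=0}^{M-1}\in\C^M$ obey a recursion $\Psi_{x+1}=\mathcal T_x\Psi_x$. The transfer matrices $\mathcal T_x$ are independent, their law depends only on the parity of $x$, and $\log\|\mathcal T_x^{\pm1}\|$ is integrable. We use the Oseledets theorem \cite{Ruelle} in the following form. There are $M$ non-random \emph{Lyapunov exponents}, counted with multiplicity. Almost surely, $\lim_{x\to\infty}x^{-1}\log\|\Psi_x\|$ exists for every nonzero wave and equals one of them. The waves with limit at most $\gamma$ form a space whose dimension is the number of exponents not exceeding $\gamma$. The same holds for the $r$-th exterior power, whose exponents are the sums of $r$ of the original ones.

When $|z|=1$, the current $\sum_{s=0}^{M-1}(-1)^{x+s}|\psi(x,s)|^2$ does not depend on $x$. So the exponents come in pairs $\pm\gamma$.

\begin{theorem}\label{T1}
For every $\lambda>0$, every even $M$ and every $z$ with $|z|=1$, the Lyapunov exponents are
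\[
\pm\frac1\xi,\quad \pm\frac3\xi,\quad\dots,\quad\pm\frac{M-1}{\xi}.
\]
\end{theorem}

The prediction of \cite{GRS}, made for wide cylinders and a fixed transmission probability $T$, has the same form with $\xi=MT/(1-T)$. This is our $\xi$ if $T$ is replaced by $\E T$.

\begin{theorem}\label{T2}
Let $k\ge1$ and $p=k/(k+\lambda)$. For every even $N>kM$,
\begin{equation}\label{K}
\frac1N\,\E\bigl|\tr (U^{(N)})^k\bigr|^2=K(k):=\sum_{j=1}^n\binom nj\binom{n-1}{j-1}p^{2j}(1-p)^{2n-2j}.
\end{equation}
One has $K(k)\le\min(1,\sqrt{k/\xi})$. As $M\to\infty$:
\begin{itemize}
\item[(a)] if $\lambda$ is fixed and $k=o(M)$, then $K(k)\sim\sqrt{k/(2\pi\xi)}$;
\item[(b)] if $k$ and $\lambda$ vary so that $\xi/k\to s\in[0,\infty)$, then $K(k)\to e^{-s}I_0(s)$, where $I_0$ is the modified Bessel function.
\end{itemize}
\end{theorem}

Traces of different powers are orthogonal, because the law of $U^{(N)}$ is invariant under multiplication by a phase. So (\ref{K}) gives every Fourier coefficient of the connected two-level correlation function per site as $N\to\infty$. Part (a) is the Altshuler--Shklovskii law: $K(k)$ is $k$ times the probability of diffusive return after $k$ periods.

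\begin{theorem}\label{T3}
For every $\lambda>0$ and every even $M$, the operator $U$ on $\ell^2(\Z)$ almost surely has simple pure point spectrum, and each of its normalized eigenfunctions $\psi_\alpha$ satisfies
\begin{equation}\label{decay}
\lim_{\ell\to\infty}\frac1{2\ell}\log\sum_{\pm x\ge\ell}|\psi_\alpha(x)|^2=-\frac1\xi
\end{equation}
for both signs. Let $\mathcal P(x)=\E\sum_\alpha|\psi_\alpha(0)|^2|\psi_\alpha(x)|^2$. Then, for all integers $\ell\ge1$ and an absolute constant $C$,
\begin{equation}\label{spread}
\sum_{|x|\le\ell}\mathcal P(x)\le9\Bigl(\frac\ell\xi\Bigr)^{1/3},\qquad \sum_x|x|\,\mathcal P(x)\le C(\xi+M).
\end{equation}
\end{theorem}

The probability distribution $\mathcal P$ is the long-time average of $\E|U^k(x,0)|^2$. For fixed $\lambda$, the bounds (\ref{spread}) say that it lives on the scale $\xi$, uniformly in $M$.

The next section constructs the stationary measure. The three theorems are derived from it in Section 4.

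\section{The stream function method}

We first draw the network as a square lattice, with edges directed to the right and upwards:
\begin{align*}
&\text{the edge }(i,j)\to(i+1,j)\ \text{ carries }\ \psi(i+j+1,\;j-i-1),\\
&\text{the edge }(i,j)\to(i,j+1)\ \text{ carries }\ \psi(i+j+1,\;j-i).
\end{align*}
Each amplitude appears exactly once, and each unit square is a gate. The amplitudes $a,b,a',b'$ of (\ref{vertex}) sit on its bottom, left, top and right sides. Thus a particle enters a square through the bottom or the right side, and leaves through the top or the left side. One period of time is the translation by $\omega=(-n,n)$.

Throughout this section
\[
0<|z|\le1,\qquad q=|z|^2=e^{-\kappa},\qquad 1\le r\le n .
\]
Take $r$ waves at once, so that each edge $e$ carries a row vector $\psi_e\in\C^r$. By unitarity, $a^*a+b'^*b'=b^*b+a'^*a'$ around each square. Hence there is a function $h$ on the vertices, with values in hermitian $r\times r$ matrices, such that
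\begin{equation}\label{stream}
h(v')-h(v)=\psi_e^*\psi_e\qquad\text{for every edge }e:v\to v'.
\end{equation}
We call $h$ a \emph{stream function}. It is defined up to an additive constant, and $h(v+\omega)-q^{-1}h(v)$ does not depend on $v$.

A \emph{cut} is a lattice path $v_0,\dots,v_M=v_0+\omega$, continued periodically. Each step goes up ($\sigma_k=1$) or to the left ($\sigma_k=-1$). The \emph{right} of the cut is the side on which $i+j$ is large. The \emph{data} on a cut are a hermitian matrix $h_0$ and an $M\times r$ matrix $\Psi$ of rank $r$, whose rows $\psi_1,\dots,\psi_M$ sit on the successive edges. We put
\[
h_k=h_{k-1}+\sigma_k\psi_k^*\psi_k .
\]
Given the gates, the data determine $r$ independent waves on the whole lattice, and a stream function with $h(v_k)=h_k$. The group $GL_r(\C)$ acts by $(h_0,\Psi)\mapsto(g^*h_0g,\Psi g)$, and we call its orbits \emph{classes}.

The central object of the paper is the measure
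\begin{equation}\label{measure}
d\mathfrak m_\sigma=\prod_{k=1}^M\left[\frac{\one_{h_k>0}}{\det h_k}\Bigl(\frac{\det h_{k-1}}{\det h_k}\Bigr)^{\lambda\sigma_k/2}\right]\delta\bigl(h_M-q^{-1}h_0\bigr)\,dh_0\,d\Psi .
\end{equation}
Here $dh_0$ and $d\Psi$ are Lebesgue measures. The delta function has its usual coarea meaning, since $\Psi\mapsto\sum\sigma_k\psi_k^*\psi_k$ is a submersion on matrices of rank $r$. The measure $\mathfrak m_\sigma$ is $GL_r$-invariant. Indeed $d\Psi$ gains a factor $|\det g|^{2M}$, the product loses the same factor, and the factors from $\delta$ and $dh_0$ cancel.

Let $\nu_\sigma$ be the measure obtained from (\ref{measure}) by setting $h_0=1$ and omitting $dh_0$. We regard it as a measure on classes. Fix a function $\chi\ge0$ on positive matrices with $\int\chi(h)(\det h)^{-r}dh=1$. The substitution $\Psi\mapsto\Psi h_0^{1/2}$ gives
\begin{equation}\label{gauge}
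\int \Phi\,d\nu_\sigma=\int \Phi\,\chi(h_0)\,d\mathfrak m_\sigma
\end{equation}
for every function $\Phi\ge0$ of the class.

\begin{lemma}\label{Lbase}
As a measure on classes, $\nu_\sigma$ does not depend on the choice of the initial vertex of the cut.
\end{lemma}

\begin{proof}
Moving the initial vertex to $v_1$ replaces the data by
\[
(h_1;\ \psi_2,\dots,\psi_M,z^{-1}\psi_1).
\]
This leaves the argument of $\delta$ unchanged and has Jacobian $q^{-r}$. In the product, $1/\det h_1$ is replaced by $1/\det(q^{-1}h_1)=q^r/\det h_1$, and nothing else changes. So $\mathfrak m_\sigma$ is carried to the measure (\ref{measure}) of the relabelled cut.

It remains to replace $\chi(h_0)$ by $\chi(h_1)$ in (\ref{gauge}). Normalize the Haar measure on $GL_r$ so that $\int\chi(g^*hg)\,dg=1$ for all $h>0$. By the invariance of $\mathfrak m_\sigma$,
\[
\iint \Phi\,\chi(h_0)\chi(g^*h_1g)\,d\mathfrak m_\sigma\,dg=\iint \Phi\,\chi\bigl((g^{-1})^*h_0g^{-1}\bigr)\chi(h_1)\,d\mathfrak m_\sigma\,dg .
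\]
Integrate over $g$ on both sides, using the invariance of $dg$ under inversion.
\end{proof}

The next lemma is the reason why the law (\ref{gate}) is solvable.

\begin{lemma}\label{Lflip}
Suppose that $(\sigma_k,\sigma_{k+1})=(-1,1)$ for some $1\le k<M$, so that the cut follows the bottom and the left side of a square. Let $\sigma'$ be the cut which follows its right and top sides instead. Transferring the data across an independent gate in this square carries $\nu_\sigma$ to $\nu_{\sigma'}$.
\end{lemma}

\begin{proof}
The rows $a,b$ are replaced by $b',a'$, and $h_k$ is replaced by $h_k'=h_{k-1}+b'^*b'$. All other $h_l$ stay the same. For a fixed gate the transfer has Jacobian one, so it preserves $\delta(h_M-q^{-1})\,d\Psi$. Compare the factors of (\ref{measure}) that change. We must show that, for fixed $a',b'$ and $h_{k\pm1}>0$,
\begin{equation}\label{key}
\E\Bigl[\one_{h_k>0}(\det h_k)^{\lambda-1}\Bigr]=\frac{(\det h_{k-1}\det h_{k+1})^\lambda}{(\det h_k')^{\lambda+1}},
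\end{equation}
where $h_k=h_{k-1}-a^*a$ and $a=(a'-u_{22}b')/u_{21}$.

Both sides transform in the same way under $GL_r$, so we may take $h_{k-1}=1$. Then $\det h_k=1-|a|^2$, and $h_k>0$ exactly when this number is positive. Put $w=u_{22}$ and recall that $|u_{21}|^2=1-|w|^2$. The density of $w$ cancels the resulting denominator, and the left side of (\ref{key}) becomes
\[
\frac\lambda\pi\int\bigl(1-|w|^2-|a'-wb'|^2\bigr)^{\lambda-1}\,d^2w ,
\]
taken over the set where the bracket is positive. The bracket equals $c-d\,|w-a'b'^*/d|^2$, with
\[
d=1+|b'|^2=\det h_k',\qquad c=1-a'(h_k')^{-1}a'^*=\frac{\det h_{k+1}}{\det h_k'} .
\]
So the integral is $c^\lambda/d$, which is (\ref{key}).
\end{proof}

Any cut to the right of a given one is reached by finitely many such moves and changes of the initial vertex. Each move uses a new gate. In particular all the $\nu_\sigma$ have the same total mass. We now examine the cut with the fewest corners. We write $\Delta$ for the absolute value of the Vandermonde determinant, and $\propto$ for equality up to a positive finite constant.

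\begin{lemma}\label{Llag}
Let the cut consist of $n$ steps up followed by $n$ steps to the left. Then $\nu_\sigma$ has finite positive mass. The eigenvalues of $q\,h_0^{-1}h_n$ are $e^{y_1},\dots,e^{y_r}$, where the $y_l>0$ have joint density proportional to
\begin{equation}\label{lag}
\Delta(y)^2\prod_{l=1}^r\bigl[y_l(y_l+\kappa)\bigr]^{n-r}e^{-\lambda y_l}.
\end{equation}
\end{lemma}

\begin{proof}
We start with a standard calculation for rank-one perturbations (compare \cite{FR}). Give the rows $b_1,\dots,b_n\in\C^r$ Lebesgue measure. Let $\mu^{(k)}$ be the $\min(k,r)$ nonzero eigenvalues of $\sum_{l\le k}b_l^*b_l$. At step $k$, let $d_i$ be the distinct eigenvalues of the preceding sum. Let $t_i$ be the squared length of the component of $b_k$ in the $i$-th eigenspace. Then
\[
1-\sum_i\frac{t_i}{\zeta-d_i}=\frac{\prod_l(\zeta-\mu^{(k)}_l)}{\prod_i(\zeta-d_i)} .
\]
This is a bijection between positive $t$ and interlacing $\mu^{(k)}$. Since $\partial t_i/\partial\mu_l=t_i/(\mu_l-d_i)$, Cauchy's determinant gives the Jacobian $\Delta(\mu^{(k)})/\Delta(d)$.

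If $k\le r$, one of the $d_i$ is zero and has multiplicity $r-k+1$. The corresponding $t_i$ equals $\prod\mu^{(k)}_l/\prod\mu^{(k-1)}_l$ and carries the weight $t_i^{r-k}$. In all cases, therefore, the density of step $k$ is proportional to $g_k/g_{k-1}$, where
\[
g_k=\Delta(\mu^{(k)})\prod_l\bigl(\mu^{(k)}_l\bigr)^{\max(r-k,0)} .
\]
So the whole interlacing array has density $\propto\Delta(\mu^{(n)})$. Its last row has the Wishart density $\propto\Delta(\mu)^2\prod\mu_l^{n-r}$. Hence the arrays with last row $\mu$ fill a volume $\propto\Delta(\mu)\prod\mu_l^{n-r}$.

Now let $h_k=1+\sum_{l\le k}b_l^*b_l$. Let $f(H)\,dH$ be the image of $\prod_{k=1}^n(db_k/\det h_k)$ under $H=h_n$. Substitute $x=\log(1+\mu)$ in every entry of the array. This preserves positivity and interlacing, and its Jacobian absorbs the factors $1/\det h_k$. So the logarithms $x_l$ of the eigenvalues of $H$ have density $\propto\Delta(e^x)\Delta(x)\prod x_l^{n-r}$. The function $f$ is unitarily invariant, and the radial part of $dH$ is $\Delta(e^x)^2\det H\,dx$. Therefore
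\begin{equation}\label{f}
f(H)\propto\frac{\Delta(x)\prod_lx_l^{n-r}}{\Delta(e^x)\det H}\,\one_{H>1}.
\end{equation}

Return to the cut, with $h_0=1$ and $H=h_n$. Let $B$ and $A$ be the matrices formed by the first and the last $n$ rows of $\Psi$. The constraint reads $H=1+B^*B=q^{-1}+A^*A$, and on it $\Psi$ and $B$ have the same rank. The matrices $qh_{M-k}$, $0\le k\le n$, form a second chain of rank-one additions, going from $1$ to $qH$. The product in (\ref{measure}) is proportional to
\[
(\det H)^{1-\lambda}\prod_{k=1}^n\frac1{\det h_k}\prod_{k=1}^n\frac1{\det(qh_{M-k})} .
\]
Integrating over $B$ and then over $A$, we find that $H$ is distributed as
\[
(\det H)^{1-\lambda}f(H)f(qH)\,dH .
\]
Inserting (\ref{f}) with $x_l=y_l+\kappa$ gives (\ref{lag}), which is integrable.
\end{proof}

From now on $\nu_\sigma$ is normalized to be a probability measure.

\begin{lemma}\label{Lgen}
Let $\Psi$ have the law $\nu_\sigma$. The exterior product of its columns almost surely avoids any fixed proper subspace of $\bigwedge^r\C^M$. In particular, the span of the columns is almost surely complementary to any fixed subspace of dimension $M-r$.
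\end{lemma}

\begin{proof}
The measure $\nu_\sigma$ is absolutely continuous with respect to $\delta(h_M-q^{-1})\,d\Psi$. The latter is invariant under $\Psi\mapsto g\Psi$, for $g$ in the group $U(n,n)$ of the form $\mathrm{diag}(\sigma)$. Let $L$ be a nonzero linear form on $\bigwedge^r\C^M$, and fix $\Psi$ of rank $r$. The value of $L$ on the product of the columns of $g\Psi$ is a nonzero polynomial in $g\in GL_M(\C)$. It is therefore nonzero almost everywhere on the connected real form $U(n,n)$. Fubini's theorem finishes the proof.
\end{proof}

Let $o_m=(mn,0)$, and let $\LL_m$ be the cut of Lemma \ref{Llag} starting at $o_m$. Modulo $\omega$, the region between $\LL_m$ and $\LL_{m+1}$ is the block
\[
\square_m=[mn,(m+1)n]\times[0,n],
\]
which holds $n^2$ gates.

\begin{proposition}\label{P}
On an extension of the probability space there are $r$ linearly independent $z$-waves, and a stream function with $h>0$ and $h(v+\omega)=q^{-1}h(v)$ everywhere, such that:
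\begin{itemize}
\item[(i)] on every cut, the class of the data has the law $\nu_\sigma$ and is independent of the gates to the right of the cut;
\item[(ii)] the classes on the cuts $\LL_m$, $m\in\Z$, form a stationary sequence;
\item[(iii)] the logarithms of the eigenvalues of $h(o_m)^{-1}h(o_{m+1})$ have the law (\ref{lag}).
\end{itemize}
\end{proposition}

\begin{proof}
The class on $\LL_{m+1}$ is a function of the class on $\LL_m$ and of the gates in $\square_m$. By Lemmas \ref{Lbase} and \ref{Lflip}, $\nu_\sigma$ is stationary for this Markov chain. Extend the stationary chain, together with its gates, to all $m\in\Z$. Choose a representative of the class on $\LL_0$, and continue it to the whole lattice by (\ref{vertex}) and (\ref{stream}).

Every cut lies to the right of some $\LL_m$, so the same two lemmas give (i). Every vertex lies on a cut, so $h$ has the stated properties. Finally, the $n$-th vertex of $\LL_m$ is $o_{m+1}+\omega$, where $h=q^{-1}h(o_{m+1})$. Thus (iii) follows from Lemma \ref{Llag}.
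\end{proof}

We call these waves, with their stream function, the \emph{stationary field}.

\section{The spectral properties of the local diffusion}

\subsection*{The Lyapunov exponents}

We prove Theorem \ref{T1}. Let $|z|=1$, let $1\le r\le n$, and let $\Gamma_r$ be the sum of the $r$ largest exponents. In the stationary field, $\Psi_x$ is an $M\times r$ matrix. The edges carrying its rows form a zigzag cut. For $x=1+mM$ this cut starts at $(mn,mn)=o_{2m}+m\omega$. Put
\[
D_m=\log\det h(o_{2m}),\qquad D_m'=\log\det\bigl(\Psi_{1+mM}^*\Psi_{1+mM}\bigr).
\]
The difference $D_m-D_m'$ is a function of the class on the zigzag cut, so its law does not depend on $m$.

The span of the columns of $\Psi_1$ is independent of $\mathcal T_1,\mathcal T_2,\dots$. By Lemma \ref{Lgen}, the exterior product of these columns almost surely grows at the maximal rate $\Gamma_r$. Hence $D'_m/m\to2M\Gamma_r$, and so
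\begin{equation}\label{lln}
\frac{D_m-D_0}m\longrightarrow2M\Gamma_r\quad\text{in probability}.
\end{equation}
On the other hand, $D_m-D_0$ is a sum of $2m$ variables, each distributed as $Y=\sum_ly_l$ under (\ref{lag}) with $\kappa=0$. The measure $\Delta(y)^2\prod y_l^{2n-2r}\,dy$ is homogeneous of degree $r(M-r)$. So $Y$ is a gamma variable with mean $r(M-r)/\lambda$. Averages of identically distributed integrable variables are uniformly integrable, so we may take expectations in (\ref{lln}). This gives
\[
\Gamma_r=\frac{r(M-r)}\xi,\qquad \Gamma_r-\Gamma_{r-1}=\frac{M-2r+1}\xi .
\]
The negative exponents follow by symmetry. \hfill$\square$

\medskip

We record a consequence for later use. For $0\le r\le n$, let $V_r^\pm$ be the space of waves that decay at least at the rate $(M-2r+1)/\xi$ as $x\to\pm\infty$. Almost surely $\dim V_r^\pm=r$, and every wave outside $V_n^\pm$ grows exponentially at $\pm\infty$.

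\begin{lemma}\label{Lident}
For $|z|=1$, the waves of the stationary field almost surely span $V_r^-$.
\end{lemma}

\begin{proof}
By stationarity, $D_0-D_{-m}$ has the same law as $D_m-D_0$. So $D'_{-m}/m\to-2M\Gamma_r$ in probability. The exterior product of the waves therefore has the exponent $-\Gamma_r$ towards $-\infty$. This is the lowest exponent of the exterior power, and it is simple by Theorem \ref{T1}. The corresponding line is $\bigwedge^rV_r^-$.
\end{proof}

\subsection*{The form factor}

We prove Theorem \ref{T2} in four steps.

\medskip\noindent\emph{Step 1: closed paths.}
The diagonal entries of $U^k$ are sums of amplitudes of closed paths of $kM$ steps. Such a path winds $k$ times around the cylinder $\Z\times\Z/M\Z$. Let $\nn(x,s)$ be the number of its visits to $(x,s)$. Let $c_\nn$ be the sum of the amplitudes of all closed paths, starting at time $0$ at any site, with occupation numbers $\nn$. A cyclic shift by one period preserves both the amplitude and $\nn$. Hence
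\begin{equation}\label{diag}
U^k(x,x)=\sum_{\nn}\frac{\nn(x,0)}k\,c_\nn ,
\end{equation}
where the sum is over the $\nn$ of winding number $\sum_x\nn(x,0)=k$.

Multiplying row $x$ of $U_s$ by $e^{i\phi}$ preserves the law and multiplies $c_\nn$ by $e^{i\phi\nn(x,s)}$. So the $c_\nn$ are orthogonal. Until the end of Step 4 we define $K(k)$ by
\begin{equation}\label{Kdef}
K(k)=\sum_\nn\frac{\nn(x,0)}k\,\E|c_\nn|^2 .
\end{equation}
By the symmetries of the model this does not depend on $x$. Let $L$ be even, and let $\mathcal N$ be a set of representatives of the $\nn$ of winding number $k$ modulo translation by $L$ sites. Summing (\ref{Kdef}) over $L$ consecutive sites gives
\begin{equation}\label{reps}
\sum_{\nn\in\mathcal N}\E|c_\nn|^2=LK(k).
\end{equation}
On a ring with even $N>kM$, a closed path of $kM$ steps lifts to a closed path on $\Z$, and distinct gates of the lift remain distinct on the ring. So (\ref{reps}) gives $\E|\tr(U^{(N)})^k|^2=NK(k)$.

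\medskip\noindent\emph{Step 2: the reflection matrix.}
Take the stationary field with $r=n$ and $0<|z|<1$. Let $B_m$ and $A_m$ be the $n\times n$ matrices of amplitudes on the right and on the top side of $\square_{m-1}$. These two sides form $\LL_m$. The left side of $\square_m$ then carries $B_m$, and its bottom carries $zA_m$. The gates of $\square_m$ combine into a unitary matrix:
\begin{equation}\label{scatter}
\binom{B_m}{A_{m+1}}=\begin{pmatrix}\rho_m&\tau'_m\\ \tau_m&\rho_m'\end{pmatrix}\binom{zA_m}{B_{m+1}} .
\end{equation}
A particle never moves down, so $\tau_m'$ is triangular. Its diagonal entries are the products of the $u_{12}$ along the rows of the block. In particular $\tau'_m$ is invertible and $\|\rho_m\|<1$.

Since $B_m^*B_m-A_m^*A_m=(q^{-1}-1)h(o_m)>0$, the matrix $B_m$ is invertible and $R_m=A_mB_m^{-1}$ is a contraction. From (\ref{scatter}),
\begin{equation}\label{ricc}
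\tau_m'B_{m+1}=(1-z\rho_mR_m)B_m,\qquad R_{m+1}=\Theta_m(zR_m),
\end{equation}
where $\Theta_m(X)=\rho_m'+\tau_mX(1-\rho_mX)^{-1}\tau_m'$. By unitarity, $\Theta_m$ maps contractions to contractions.

For any contraction $X$, the function
\[
\zeta\mapsto\Theta_{m-1}\bigl(\zeta\,\Theta_{m-2}(\cdots\zeta\,\Theta_{m-J}(\zeta X)\cdots)\bigr)
\]
is analytic and contractive in the unit disc. Its first $J$ Taylor coefficients do not depend on $X$. By the Schwarz lemma, changing $X$ changes it by at most $2|\zeta|^J$. So as $J\to\infty$ it converges to an analytic function $R_m(\zeta)$ that does not depend on the choice of $X$. Choosing $X=R_{m-J}$ shows that $R_m=R_m(z)$.

Expanding the geometric series, we see that $R_m(\zeta)$ is a sum over paths. They enter $\square_{m-1}$ from the right, stay in the blocks preceding $\square_m$, and finally leave through the top of $\square_{m-1}$. Each passage from the top of a block to the bottom of the next one contributes a factor $\zeta$. Now put
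\[
F_m=\sum_{l\ge1}\frac1l\tr(z\rho_mR_m)^l,\qquad\text{so that}\qquad e^{-F_m}=\det(1-z\rho_mR_m).
\]
This is a sum over the closed paths that visit $\square_m$ and no later block. A path that passes $l$ times through $\square_m$ is started at each passage, with weight $1/l$. A path of winding number $k$ advances by $k\omega$, so it crosses the top of a block exactly $k$ times. We may instead start it at each of its $k$ visits to time $0$, with weight $1/k$. Thus
\[
F_m=\sum_{k\ge1}\frac{z^k}k\sum_{\nn\in\mathcal N_{k,m}}c_\nn ,
\]
where $\mathcal N_{k,m}$ consists of the $\nn$ of winding number $k$ whose last block is $\square_m$. The series converges uniformly in the gates, by Cauchy's estimates and the bound $|F_m|\le-n\log(1-|z|)$.

Translation by $M$ sites takes $\square_m$ to $\square_{m+2}$. So (\ref{reps}) applies to $\mathcal N_{k,0}\cup\mathcal N_{k,1}$ with $L=M$. Since $F_0$ and $F_1$ have the same law, we obtain
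\begin{equation}\label{F1}
\E|F_0|^2=n\sum_{k\ge1}\frac{q^k}{k^2}K(k).
\end{equation}

\medskip\noindent\emph{Step 3: a variance identity.}
Let $e^{y_l}$ be the eigenvalues of $h(o_0)^{-1}h(o_1)$. For $r=n$ the law (\ref{lag}) does not depend on $q$. We have $y_l=\mu_l/\lambda$, where the $\mu_l$ form the Laguerre ensemble with density $\propto\Delta(\mu)^2e^{-\sum\mu_l}$. Put
\[
Y=\sum_ly_l,\qquad \beta=-\sum_l\log(1-qe^{-y_l}),\qquad S=-\log|\det\tau_0'|^2 .
\]
The variable $S$ is the sum of $-\log T$ over the gates of $\square_0$. So $S$ and $Y$ both have the gamma law with shape $n^2$ and rate $\lambda$.

The quantities $\eta_m=\log\det(q^{-1}h(o_m))-\log|\det B_m|^2$ are functions of the class on $\LL_m$, so they all have the same law. From $B_0^*B_0=q^{-1}h(o_1)-h(o_0)$ and (\ref{ricc}) we find
\[
\eta_0=\beta-Y,\qquad \eta_1=\beta-S+2\,\mathrm{Re}\,F_0 .
\]
The gates of $\square_0$ are independent of $(\beta,R_0)$. Multiplying the first column of each gate in the bottom row by $e^{i\phi}$ multiplies $\rho_0$ by $e^{i\phi}$ and fixes $S$. Hence $F_0$ and $F_0^2$ have conditional mean zero given $(\beta,R_0,S)$. It follows that the three terms of $\eta_1$ are uncorrelated, and that the last one has variance $2\E|F_0|^2$.

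Now equate the variances of $\eta_0$ and $\eta_1$. The variances of $Y$ and $S$ cancel, and so does that of $\beta$. What remains is
\begin{equation}\label{F2}
\E|F_0|^2=-\Cov(\beta,Y)=\frac{\partial}{\partial\lambda}\E\beta=\sum_{k\ge1}\frac{q^k}{\lambda^2}\,\E\sum_l\mu_le^{-k\mu_l/\lambda}.
\end{equation}
The second equality holds because $\lambda$ enters (\ref{lag}) only through $e^{-\lambda Y}$. The third follows from $\beta=\sum_k\frac{q^k}k\sum_le^{-k\mu_l/\lambda}$. Both (\ref{F1}) and (\ref{F2}) hold for all $q\in(0,1)$, so
\begin{equation}\label{Kt}
K(k)=\mathcal K(k/\lambda),\qquad \mathcal K(t)=\frac{t^2}n\,\E\sum_{l=1}^n\mu_le^{-t\mu_l}.
\end{equation}

\medskip\noindent\emph{Step 4: evaluation.}
By (\ref{Kt}), the form factor depends on $k$ and $\lambda$ only through their ratio. So $\mathcal K(t)$ equals $K(1)=\E|U(0,0)|^2$ in the model with $\lambda=1/t$, and this is easy to compute.

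A closed path of winding number one is a word of $n$ moves up and $n$ moves to the left, with a prescribed first letter. It meets $M$ distinct gates, and different paths are orthogonal. At each gate it turns, with mean weight $p=1-\E T=t/(1+t)$, or goes straight, with mean weight $1-p$. Separating the words according to their last letter, we find that
\[
\binom{n-1}{j-1}^2+\binom{n-1}{j}\binom{n-1}{j-1}=\binom nj\binom{n-1}{j-1}
\]
of them have $2j$ turns, counted cyclically. This proves (\ref{K}). The resulting value of the Laguerre average in (\ref{Kt}) agrees with the formula of Haagerup and Thorbj{\o}rnsen \cite{HT}.

Let $X$ and $X'$ be independent binomial variables with parameters $(n,p)$ and $(n-1,p)$. Then
\[
\mathcal K(t)=p\,\Prob(X=X'+1).
\]
We have $|\E e^{i\theta X}|\le\exp(-2np(1-p)\theta^2/\pi^2)$ for $|\theta|\le\pi$. Fourier inversion gives $\max_j\Prob(X=j)\le(2np(1-p))^{-1/2}$, and so
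\begin{equation}\label{Kbound}
\mathcal K(t)\le\min\bigl(1,\sqrt{t/M}\bigr)\qquad\text{for all }t>0 .
\end{equation}
In case (a) we have $np(1-p)\to\infty$. The local limit theorem then gives $K(k)\sim p/\sqrt{4\pi np(1-p)}=\sqrt{k/(2\pi\xi)}$. In case (b) we have $p\to1$ and $n(1-p)\to s/2$. So $n-X$ and $n-1-X'$ converge to Poisson variables of mean $s/2$, and
\[
K(k)\to e^{-s}\sum_{j\ge0}\frac{(s/2)^{2j}}{(j!)^2}=e^{-s}I_0(s).
\]
Theorem \ref{T2} is proved. \hfill$\square$

\subsection*{The decay of the eigenfunctions}

We prove the first part of Theorem \ref{T3}. Pure point spectrum follows by the usual method of spectral averaging \cite{SW,ABJ}. Lemma \ref{Lgen} will select the exponent.

Let $\Pi$ be an orthogonal projection of finite rank, and let $E^\phi(d\theta)$ be the spectral resolution of $Ue^{i\phi\Pi}$. For $k\ge1$, the matrix $\Pi(Ue^{i\phi\Pi})^k\Pi$ is a polynomial in $e^{i\phi}$ without constant term. Comparing Fourier coefficients gives
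\begin{equation}\label{avg}
\int_0^{2\pi}\frac{d\phi}{2\pi}\,\Pi E^\phi(d\theta)\Pi=\Pi\,\frac{d\theta}{2\pi}.
\end{equation}

Write $z=e^{-i\theta}$. Let $\mathcal B$ be the random set of $\theta$ for which the conclusion of the Oseledets theorem, with the exponents of Theorem \ref{T1}, fails at $+\infty$ or at $-\infty$. Fix a site $x$, and identify waves with their values $\Psi_x\in\C^M$. Let $e\in\C^M$ be the basis vector with $s=0$. Let $\mathcal B_x$ be the union of $\mathcal B$ and the set of $\theta$ for which
\[
V_{n-1}^-+V_n^++\C e\ne\C^M\qquad\text{or}\qquad V_n^-+V_{n-1}^++\C e\ne\C^M .
\]

For fixed $\theta$, the spaces $V^-_r$ are independent of the spaces $V^+_r$, since they depend on gates on opposite sides of $x$. By Lemmas \ref{Lgen} and \ref{Lident} and reflection, each of them is almost surely complementary to any fixed space of the complementary dimension. In particular $e\notin V_n^\pm$, and conditioning on one side gives $\Prob(\theta\in\mathcal B_x)=0$. So $\mathcal B_x$ almost surely has Lebesgue measure zero.

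Let $\Pi$ project on the site $x$. Replacing $U$ by $Ue^{i\phi\Pi}$ multiplies one column of one gate by a phase, so it preserves the law. It leaves the waves on each side of $x$ unchanged, except that on one side the coordinate along $e$ acquires a phase. Hence it preserves $\mathcal B_x$. By (\ref{avg}), the spectral resolution $E$ of $U$ satisfies
\begin{equation}\label{null}
E_{xx}(\mathcal B_x)=0\quad\text{for all $x$, almost surely.}
\end{equation}

Put $\varrho=\sum_x(1+x^2)^{-1}E_{xx}$. For $\varrho$-almost every $\theta$, the matrix $dE_{xy}/d\varrho$ is nonzero and its entries are bounded by $\sqrt{(1+x^2)(1+y^2)}$. Its columns solve $U\psi=e^{i\theta}\psi$, because $U$ is banded. By (\ref{null}) we may also assume $\theta\notin\mathcal B$. Then a polynomially bounded solution lies in $V_n^-\cap V_n^+$, and is square summable. So $\varrho$ is carried by eigenvalues, and the spectrum is pure point.

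Suppose that an eigenfunction lies in $V_{n-1}^-$ or in $V_{n-1}^+$. Counting dimensions, we see that its eigenphase belongs to $\mathcal B_x$ for every $x$. This contradicts (\ref{null}) at any site where the eigenfunction is nonzero. So for every eigenfunction, $\|\Psi_x\|$ decays on both sides at exactly the rate $1/\xi$. The inequalities
\[
|\psi(x,0)|^2\le\|\Psi_x\|^2\le M\sum_{|y-x|\le M}|\psi(y,0)|^2
\]
turn this into (\ref{decay}). An eigenspace of dimension two or more would meet the hyperplane $V_{n-1}^-$ of $V_n^-$, so the spectrum is simple. \hfill$\square$

\subsection*{The spreading of a wave packet}

It remains to prove (\ref{spread}). Put $\mathcal P(x,y)=\E\sum_\alpha|\psi_\alpha(x)|^2|\psi_\alpha(y)|^2$. By the symmetries of the model, this equals $\mathcal P(y-x)$ for even $x$ and $\mathcal P(x-y)$ for odd $x$.

\medskip\noindent\emph{The first bound.}
Let $I$ be a finite set of sites. In the sum of (\ref{diag}) over $x\in I$, the coefficient of each $c_\nn$ lies in $[0,1]$, so it bounds its own square. Orthogonality and (\ref{Kdef}) give
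\[
\E\bigl|\tr(\one_IU^k)\bigr|^2\le|I|\,K(k)\le|I|\sqrt{k/\xi}.
\]
The numbers $\tr(\one_IU^k)$ are the Fourier coefficients of the measure with atoms $\|\one_I\psi_\alpha\|^2$ at the eigenphases. The Fej\'er kernel of order $J$ is nonnegative and equals $J$ at zero. Therefore
\[
\sum_{x,y\in I}\mathcal P(x,y)\le\frac1J\sum_{|k|<J}\Bigl(1-\frac{|k|}J\Bigr)\E\bigl|\tr(\one_IU^k)\bigr|^2\le\frac{|I|^2}J+|I|\sqrt{\frac{J-1}\xi}.
\]
For $J=\lceil|I|^{2/3}\xi^{1/3}\rceil$ the right side is at most $2|I|(|I|/\xi)^{1/3}$. Take for $I$ an interval of $3\ell$ sites, and keep only the terms with $x$ in its middle third and $|y-x|\le\ell$. Since $6\cdot3^{1/3}<9$, the first bound follows.

\medskip\noindent\emph{The second bound.}
Let $w_\alpha^-$ and $w_\alpha^+$ be the weights of $\psi_\alpha$ on $x\le0$ and on $x\ge1$, and put
\[
G=\sum_{x\le0<y}\mathcal P(x,y)=\E\sum_\alpha w_\alpha^-w_\alpha^+ .
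\]
The distance $|x-y|$ is at most one plus twice the number of bonds $\{2i,2i+1\}$ between $x$ and $y$. Summing over $x\in\{0,1\}$ and all $y$, and using translation invariance, we get
\begin{equation}\label{G}
\sum_x|x|\,\mathcal P(x)\le2G+1 .
\end{equation}

Let $v(\psi)=(\psi(l,l-1))_{l=1}^n$ be the amplitudes of a wave on the vertical part of $\LL_0$, and let $\theta\notin\mathcal B$. A wave in $V_n^\pm$ carries no current, so its amplitudes on the horizontal part of $\LL_0$ have the same norm as $v(\psi)$. Hence $v$ is a bijection from $V_n^\pm$ to $\C^n$. Define positive matrices $Q_\pm(\theta)$ by
\[
\sum_{x\le0}|\psi(x,0)|^2=v^*Q_-v\ \text{ on }V_n^-,\qquad \sum_{x\ge1}|\psi(x,0)|^2=v^*Q_+v\ \text{ on }V_n^+ .
\]
For fixed $\theta$ they are independent, since they depend on gates on opposite sides of $\LL_0$.

To estimate them, use the stationary field with $r=n$, whose waves span $V_n^-$ by Lemma \ref{Lident}. As before, let $B_0$ be its matrix of amplitudes on the vertical part of $\LL_0$, so that $B_0^*B_0=h(o_1)-h(o_0)$. The edges carrying $\psi(x,0)$, $x\le0$, form a directed path ending at $o_0$. Since $h>0$, the sum of $\psi_e^*\psi_e$ along this path is at most $h(o_0)$. Hence
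\begin{equation}\label{Qm}
\tr Q_-\le\sum_l\frac1{e^{y_l}-1}\le\lambda Z,\qquad Z=\sum_{l=1}^n\frac1{\mu_l},
\end{equation}
where the $\mu_l$ form the same Laguerre ensemble as above.

Let $U'$ be the part of the product (\ref{prod}) which contains, from each layer $s\le n$, the gates acting on sites $x>s$. It acts only on the sites $x\ge1$. The vector $U'\psi$ has the entries $v(\psi)$ on the sites $1,\dots,n$, and the entries $\psi(x,n)$ on the sites $x>n$. Therefore
\[
v^*Q_+v=|v|^2+\sum_{x>n}|\psi(x,n)|^2 .
\]
Reflection takes the edges in the last sum to a directed path ending at $o_{-1}$. It takes the edges carrying $v$ to the segment from $o_{-1}$ to $o_0$. So the argument for (\ref{Qm}) applies again, and $\tr Q_+$ is stochastically dominated by $n+\lambda Z$.

Next multiply by $e^{i\phi}$ the second column of each of the $n$ gates which the amplitudes $v$ enter. This preserves the law. It changes the waves on the left of $\LL_0$ only by $v\mapsto e^{-i\phi}v$, so it preserves $\mathcal B$ and $Q_\pm(\theta)$. It replaces $U$ by $Ue^{i\phi\Pi}$, with $\Pi=U'^*\one_{[1,n]}U'$. Let $Q(\theta)$ be whichever of $Q_\pm(\theta)$ has the smaller trace. Since $w^\pm_\alpha\le1$, we have
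\[
w_\alpha^-w_\alpha^+\le v(\psi_\alpha)^*Q(\theta_\alpha)\,v(\psi_\alpha).
\]
Sum over $\alpha$ and average over $\phi$ by (\ref{avg}). With $Z'$ an independent copy of $Z$, this gives
\begin{equation}\label{Gb}
G\le\int_0^{2\pi}\E\min(\tr Q_-,\tr Q_+)\,\frac{d\theta}{2\pi}\le n+\lambda\,\E\min(Z,Z').
\end{equation}

Finally we bound the tail of $Z$. By (\ref{Kt}) and (\ref{Kbound}),
\[
\E\sum_le^{-t\mu_l}=n\int_t^\infty\frac{\mathcal K(t')}{t'^2}\,dt'\le\min\bigl(n/t,\;2\sqrt{n/t}\bigr).
\]
Let $s\ge1$ and $\varepsilon=1/(ns)$. Since $\min(Z,1/\varepsilon)\le2\sum_l(\mu_l+\varepsilon)^{-1}$, we have
\[
ns\,\Prob(Z\ge ns)\le2\int_0^n2\sqrt{\frac nt}\,dt+2\int_n^\infty\frac nt\,e^{-\varepsilon t}\,dt\le2n(5+\log s).
\]
Thus $\E\min(Z,Z')=n\int_0^\infty\Prob(Z\ge ns)^2\,ds\le Cn$. Together with (\ref{G}) and (\ref{Gb}), this proves the second bound in (\ref{spread}) and completes the proof of Theorem \ref{T3}. \hfill$\square$

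\section{Discussion}

We have determined the Lyapunov spectrum, the decay rate of the eigenfunctions and the form factor per site for unitary diffusion generated by local gates with the law (\ref{gate}). One length, $\xi=\lambda M$, governs all three. For Haar gates the localization length is simply the number of factors in the product.

The formulas have a continuum limit in the order used in \cite{JW}, first $N\to\infty$ and then $M\to\infty$. Put $\lambda=t/M$, so that most gates are nearly diagonal and $t$ plays the role of the evolution time. The positive exponents are then $1/t,3/t,5/t,\dots$, and by Theorem \ref{T2}(b) the form factor tends to $e^{-t/k}I_0(t/k)$ for each fixed $k$.

Several questions remain open. Firstly, the identity (\ref{key}) uses the precise form of (\ref{gate}), and we have not proved universality in the law of the gates. Following \cite{GRS}, one expects the lowest exponents and the crossover curve to persist as $M\to\infty$ for general phase-invariant gates, with $\xi=M\,\E T/(1-\E T)$. Secondly, Theorem \ref{T2} takes the size to infinity first. It says nothing about the passage to the statistics of the circular unitary ensemble, which should occur when $\xi$ exceeds $N$. Thirdly, the fact that the form factor depends only on $k/\lambda$ emerged at the end of a calculation. A direct explanation might give the higher correlation functions as well.

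\end{document}
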